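# Nearly Exponential Convergence Times for EM on a Correctly Specified Mixture of Two Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Xu (1993) proved a local linear convergence rate for an EM algorithm for the mixture of experts architecture, and tested EM on data lying along two line segments. We ask how long EM can take to reach its linear phase. We keep their two segments, place $n$ inputs on each, and draw the outputs from the model with noise level $\exp(-n^{1/4})\le\sigma\le n^{-A}$, where $A$ is a large constant. We run EM with an exact M step, starting from a flat gate, the true noise variance, and any pair of lines in a certain open set.

With probability tending to one the algorithm converges to the correct fit, but the time it takes depends on the order of the gaps between the inputs. If the gaps on the first segment repeat the pattern 3:2:1, the number of iterations is $\exp(\Theta(n/\ln^2\sigma))$, and we determine the constant in the exponent. If they are equal, or repeat the pattern 1:2:3, the number is polynomial in $n$ and $1/\sigma$. For $\sigma=n^{-A}$, reflecting the inputs of one segment therefore changes the running time from polynomial to $\exp(\Theta(n/\ln^2 n))$.

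## 1 Introduction

A mixture of experts (Jacobs, Jordan, Nowlan & Hinton, 1991) consists of several regression models and a gate that decides which of them is responsible for each input. Jordan and Jacobs (1994) showed how to fit it by the EM algorithm (Dempster, Laird & Rubin, 1977), whose M step separates into a least squares problem for each expert and a logistic regression for the gate.

Jordan and Xu (1993) analyzed a variant that takes one Newton-type step in the logistic regression. They wrote its update as a positive definite matrix times the gradient of the log likelihood $l$. On a domain where the Hessian is negative definite, and under an eigenvalue condition, they deduced that

$$l^*-l_k\le r^k\,(l^*-l_0),\qquad r<1, \tag{1}$$

where $l_k$ is the value after $k$ iterations and $l^*$ is its limit. Yang and Ma (2011) bounded the asymptotic rate in terms of the overlap between the experts. Fruytier, Mokhtari and Sanghavi (2024) obtained local rates by viewing EM as mirror descent. Makkuva, Oh, Kannan and Viswanath (2019) found the experts by a tensor method and used EM only for the gate.

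Negative results for EM have mostly concerned gaussian mixtures. These can have bad local maxima (Jin et al., 2016), and superfluous components cause polynomial slowdowns (Dwivedi et al., 2020). Population gradient EM can need time exponential in the dimension (Xu, Fazel & Du, 2024; Zhang et al., 2026). For three components on the line, Balanov and Bendory (2026) found a saddle point whose linearized escape time is exponential in the squared separation. The $k$-means algorithm can need time exponential in the sample size on specially built data (Vattani, 2011), but is polynomial when the dimension and the number of clusters are fixed (Inaba, Katoh & Imai, 1994).

In this paper we prove a lower bound that is nearly exponential in the sample size, with two components, one input dimension, and outputs drawn from the model. We know of no earlier bound of this kind. We follow the whole trajectory of finite-sample EM and prove an upper bound with the same exponent. The example uses the two lines from the first simulation of Jordan and Xu. It requires an exact M step, low noise, a small initial variance, and inputs whose spacing is unlike its mirror image. On this example the asymptotic rate tends to zero as $n$ grows, yet Eq. (1) can hold from the start only if $1-r\le\exp(-cn/\ln^2\sigma)$.

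The mechanism is as follows. A steep gate is updated using only the two data points nearest its threshold. Each time this pair is replaced, the steepness has been multiplied by a random factor close to one. Asymmetric spacing gives the logarithm of this factor a nonzero mean, and a steeper gate moves more slowly. Delay caused by accumulated scores also underlies the lower bounds for fictitious play and related dynamics in potential games (Panageas et al., 2023; Anagnostides et al., 2026). There the accumulation is built into the payoffs, whereas here it is produced by sampling noise.

Section 2 describes the algorithm and the example, and derives a formula for the gate update. Section 3 relates the convergence time to the steepness of the gate and determines how the steepness evolves. Section 4 proves the main result, Theorem 4. Section 5 discusses its scope. Two least squares lemmas are proved in the Appendix.

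## 2 The EM algorithm for a mixture of two experts

### 2.1 The model and the algorithm

Let $\phi(a)=1/(1+e^{-a})$. For scalar $x$ and $y$ the model is

$$P(y|x)=\phi(s(x))\,\mathcal N(y;f_1(x),\sigma_1^2)+[1-\phi(s(x))]\,\mathcal N(y;f_2(x),\sigma_2^2), \tag{2}$$

where the gate $s$ and the experts $f_1,f_2$ are affine functions. At a training point $(x_t,y_t)$ we write $g_t=\phi(s(x_t))$. The log likelihood ratio of the two experts is

$$\Lambda_t=\ln\frac{\sigma_2}{\sigma_1}+\frac{(y_t-f_2(x_t))^2}{2\sigma_2^2}-\frac{(y_t-f_1(x_t))^2}{2\sigma_1^2}. \tag{3}$$

A superscript $+$ denotes the next iterate, and a prime denotes a derivative.

**Algorithm (exact EM)**

1. (E step) Compute $a_t=s(x_t)+\Lambda_t$ and the posterior probabilities $h_t=\phi(a_t)$.
2. (M step) Let $f_1^+$ be the least squares line with weights $h_t$, and $(\sigma_1^+)^2$ its weighted mean squared residual. Update expert 2 in the same way with weights $1-h_t$. Let $s^+$ maximize $\sum_t[h_t\ln g_t^++(1-h_t)\ln(1-g_t^+)]$.

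We say that the new parameters are *fitted to* $h$. When the gate is decreasing we write $s(x)=w(b-x)$, and call $w>0$ its *steepness* and $b$ its *threshold*.

### 2.2 The training set and the initial parameters

The following assumptions hold throughout the paper.

**(A1) Inputs.** There are $n$ *left* inputs $-1=x_1<\dots<x_n=1$. Their gaps $d_t=x_{t+1}-x_t$ lie in $[1/(Dn),D/n]$ for a constant $D$. The *right* inputs $x_{n+1},\dots,x_{2n}$ are equally spaced from 2 to 4.

**(A2) Outputs.** The outputs are drawn independently from Eq. (2) with

$$f_1^*(x)=0.8x+0.4,\qquad f_2^*(x)=3.6-x,\qquad s^*(x)=\beta(3-2x),$$

where $\beta\ge2\ln n$ and both variances equal $\sigma^2$. The quantity $L=\ln(1/\sigma)$ satisfies $A\ln n\le L\le n^{1/4}$, where $A$ is a sufficiently large constant. We write $f^*$ for $f_1^*$ on $[-1,1]$ and for $f_2^*$ on $[2,4]$.

**(A3) Initial parameters.** Initially $s=0$ and $\sigma_1=\sigma_2=\sigma$. The initial lines $f_1^0,f_2^0$ do not depend on $n$. For some $b_0\in(-1,1)$, the function

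$$q=\tfrac12\big[(f^*-f_2^0)^2-(f^*-f_1^0)^2\big]$$

is positive on $[-1,b_0)$, negative on $(b_0,1]\cup[2,4]$, and satisfies $q'(b_0)<0$.

The condition on the lines is open. It holds with $b_0=1/2$ for $f_1^0=-1-x$ and $f_2^0=f_2^*$. Lines with gaussian random coefficients therefore satisfy it with a positive probability that does not depend on $n$.

The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $D$, the initial lines, and two design constants introduced in Section 4. They do not depend on $A$, which is chosen last. We take $n$ to be large. Note that every fixed power of $n/\sigma$ is $e^{o(n)}$.

Let $z_t$ be the standard gaussian noise variables. By gaussian tail bounds, Bernstein's inequality and a union bound, the following hold with probability tending to one:

- Expert 1 generates all the left points and expert 2 all the right points, so that $y_t=f^*(x_t)+\sigma z_t$.
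- $z_t^2\le4\ln n$ for all $t$.
- The sums of $z_t$, of $x_tz_t$ and of $z_t^2-1$ over every interval of indices are at most $n^{0.55}$ in absolute value.

Call this event $\mathcal G$. All statements in Section 3 and the Appendix are deterministic statements about data in $\mathcal G$.

### 2.3 The form of the gate update

Let $\psi_{it}$ be the line through $(x_i,\Lambda_i)$ and $(x_t,\Lambda_t)$. The first theorem says that the gate moves by an average of these lines.

**Theorem 1** *The new gate is the unique affine function satisfying*

$$\sum_t(h_t-g_t^+)\,\psi(x_t)=0\quad\text{for every affine }\psi. \tag{4}$$

*Let $u=s^+-s$, and let $\rho_t$ be the average of $\phi'$ between $a_t$ and $s^+(x_t)$. Then*

$$u=\sum_{i<t}\pi_{it}\psi_{it},\qquad \pi_{it}\propto\rho_i\rho_t(x_i-x_t)^2,\qquad\sum_{i<t}\pi_{it}=1, \tag{5}$$

*and*

$$\frac{\exp(-\min\{|a_t|,|s^+(x_t)|\})}{4(1+|\Lambda_t-u(x_t)|)}\le\rho_t\le\max\{h_t,g_t^+\}. \tag{6}$$

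**Proof.** Since $0<h_t<1$, the objective for the gate is strictly concave and tends to $-\infty$ at infinity. Eq. (4) is its stationarity condition.

We have $h_t-g_t^+=\rho_t(\Lambda_t-u(x_t))$, so Eq. (4) says that $u$ is the least squares line for the values $\Lambda_t$ with weights $\rho_t$. Cramer's rule and the Cauchy–Binet formula give Eq. (5). This representation of a least squares fit is due to Jacobi (1841); see also Subrahmanyam (1972).

The upper bound in Eq. (6) follows from $\phi'\le\phi$. The lower bound follows from $\phi'(a)\ge e^{-|a|}/4$, from $|(\ln\phi')'|\le1$, and from $\int_0^1e^{-\tau y}d\tau\ge1/(1+y)$ for $y\ge0$. □

We will use three consequences.

*Splitting.* A vector $p\in[0,1]^{2n}$ *splits at $i$ with error $\delta$* if $p_t\ge1-\delta$ for $t<i$ and $p_t\le\delta$ for $t>i$. By Eq. (4) with $\psi=x-x_i$, the sum

$$\sum_{t<i}|x_t-x_i|(1-p_t)+\sum_{t>i}|x_t-x_i|p_t$$

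is the same for $p=h$ and $p=g^+$. So if either vector splits at $i$ with error $\delta$, the other does so with error $Cn^2\delta$. Taking $\psi=1$ then gives $|h_i-g_i^+|\le Cn^3\delta$.

*Negligible points.* If $\rho_t\le\delta\rho_i$ for two different indices $i$, then every pair containing $t$ has weight at most $Cn^2\delta$ in Eq. (5). To see this, compare it with the pair obtained by replacing $t$ with one of these indices not already in the pair.

*Step size.* If all $|\Lambda_t|\le C\sigma^{-2}$, then on $[-1,4]$

$$|\psi_{it}|,\ |u|,\ |u'|\le Cn\sigma^{-2}. \tag{7}$$

## 3 Theoretical analysis of the convergence time

### 3.1 Bounds that hold at every iteration

At iteration 0 we have $a_t=\Lambda_t=\sigma^{-2}[q(x_t)+O(\sigma\sqrt{\ln n})]$. Let $x_i$ be an input nearest to $b_0$. By (A3), $h^{(0)}$ splits at $i$ with error $\exp(-c/(n\sigma^2))$. Hence so does $g^{(1)}$, with a smaller $c$. Together with Eq. (7), this gives

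$$c\sigma^{-2}\le w_1\le Cn\sigma^{-2},\qquad b_1=b_0+O(1/n). \tag{8}$$

Let $v(x)=3-2x$, so that $1\le|v|\le5$ at every input. We measure the routing error of a vector $p$ by

$$\mathcal E(p)=\sum_{t\le n}|v(x_t)|(1-p_t)+\sum_{t>n}|v(x_t)|p_t=\sum_{t\le n}v(x_t)-\sum_t v(x_t)p_t.$$

By Eq. (4), $\mathcal E_k:=\mathcal E(g^{(k)})$ equals $\mathcal E(h^{(k-1)})$.

Fix a constant $c_0>0$ with $\sum_tv(x_t)h_t^{(0)}\ge15c_0n$. Call $h$ *admissible* if $h_t\ge c_0$ for $t\le c_0n$ and $h_t\le e^{-n}$ for $t>n$. The vector $h^{(0)}$ is admissible.

**Lemma 1** *Let the experts be fitted to an admissible $h$.*

*(a) We have $\sigma_1,\sigma_2\ge c\sigma$ and $|\Lambda_t|\le C\sigma^{-2}$. Moreover $\Lambda_t\ge L/4$ at left points and $\Lambda_t\le-c\sigma^{-2}$ at right points.*

*(b) If $\mathcal E(h)\ge1/2$, then $\sigma_2^2\ge c/n$, and among the left points*

$$\Lambda_t\le Cn,\qquad|\Lambda_{t+1}-\Lambda_t|\le C\ln n. \tag{9}$$

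The proof is in the Appendix.

**Lemma 2** *For every $k\ge1$, the vector $h^{(k)}$ is admissible and $\mathcal E_{k+1}\le\mathcal E_k$. The gate at iteration $k$ is decreasing, with $g_t\ge c_0$ for $t\le2c_0n$ and $\sum_tg_t\le n+1/4$.*

**Proof.** Suppose inductively that $\tilde h=h^{(k-1)}$ is admissible and $\mathcal E_k\le\mathcal E_1$.

The mean $\bar x$ of the inputs is at least $1+c$. Hence $\sum(x_t-\bar x)g_t=\sum(x_t-\bar x)\tilde h_t<0$, and the gate is decreasing. From $\mathcal E_k\le\mathcal E_1$ we get $\sum_{t\le n}g_t\ge3c_0n$, and monotonicity gives $g_t\ge c_0$ for $t\le2c_0n$.

Next, $\sum g_t=\sum\tilde h_t\le n+1/4$. This forces $s(2)\le\ln(4n)$, since otherwise the first $n+1$ terms would sum to more than $n+1/4$.

Lemma 1(a) now gives $h_t^{(k)}\ge g_t$ on the left and $h_t^{(k)}\le\min\{g_t,e^{-n}\}$ on the right. Thus $h^{(k)}$ is admissible, and the E step increases no term of $\mathcal E$. □

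In particular, Eq. (7) holds at every iteration.

### 3.2 The convergence time and the steepness of the gate

Define

$$T=\min\{k\ge1:1<b_k<2\},\qquad W=\sup_{1\le k<T}w_k.$$

We do not yet know that these are finite. A point is *misrouted* if the gate gives probability at most $1/2$ to the expert that generated it. For $1\le k<T$ some point is misrouted, so $\mathcal E_k\ge1/2$ and Eq. (9) applies.

Call iteration $k$ *steep* if $1\le k<T-1$ and, for some $j$ with $c_0n\le j<n$,

$$x_j<b\le x_{j+1},\qquad wd_j\ge\Lambda_{j+1}-2.$$

At such an iteration $w\ge cnL$.

**Lemma 3** *At a steep iteration $s^+(x_j)>0$, the pairs containing a right point have total weight at most $e^{-n/3}$ in Eq. (5), and on $[-1,4]$*

$$|u|,\ |u'|\le Cn\ln n. \tag{10}$$

**Proof.** For $t<n$ we have $a_t-a_{t+1}\ge wd_t-C\ln n\ge20\ln n$, because $A$ is large. Let $i\le n$ minimize $|a_i|$. Then $h$ splits at $i$ with error $n^{-10}$. So $g^+$ splits at $i$ with error $Cn^{-8}$, and $g_i^+=h_i+o(1)$. Since $a_j\ge L/4$, it follows that $i\ge j$ and $s^+(x_j)>0$.

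We also have $s^+(x_{i-1})\ge7\ln n$ and $s^+(x_{\min\{i+1,n\}})\le0$. When $i=n$, the second inequality holds because $b^+<2$ and $k+1<T$. Therefore $x_1<b^+\le1$ and $\omega:=\min\{w,w^+\}\ge n$.

At a right point, $h_t\le g_t\le e^{-w}$ and $g_t^+\le e^{-w^+}$, so $\rho_t\le e^{-\omega}$.

On the other hand, two left points have $\min\{|a_t|,|s^+(x_t)|\}\le C\omega/n$. If $\omega=w^+$, take the two inputs enclosing $b^+$. If $\omega=w$, take $j$ and $j+1$, for which $|a_t|\le wd_j+\Lambda_{j+1}+C\ln n\le Cw/n$. By Eqs. (6) and (7), these points have $\rho_t\ge c\sigma^2n^{-1}e^{-C\omega/n}$.

The right points are therefore negligible with $\delta=e^{-n/2}$, which proves the bound on their weight. By Eq. (7) their pairs contribute $O(e^{-n/4})$ to $u$ and $u'$. By Eq. (9), every line $\psi_{it}$ through two left points has slope and values $O(n\ln n)$. This proves Eq. (10). □

Call an iteration *productive* if some misrouted point receives posterior probability at least $3/4$ for its own expert. Such an iteration lowers $\mathcal E$ by at least $1/4$. Since $\mathcal E_1\le10n$, at most $40n$ iterations $k\ge1$ are productive.

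**Lemma 4** *An unproductive iteration with $1\le k<T-1$ is steep, and $u(x_{j+1})\ge1$.*

**Proof.** The right points, and the points with $t\le2c_0n$, have posterior probability at least $3/4$ for their own expert. So none of them is misrouted, and $x_j<b\le x_{j+1}$ with $c_0n\le j<n$. The point $j+1$ is misrouted, so $a_{j+1}<\ln3$. Hence $wd_j\ge-s(x_{j+1})\ge\Lambda_{j+1}-2$, and the iteration is steep.

Suppose that $u(x_{j+1})<1$. Let $K$ be a large integer constant, chosen before $A$. By Eq. (10), every left point with $|t-j-1|\le K$ has $u(x_t)<L/4\le\Lambda_t$, and hence $h_t>g_t^+$. Moreover

$$h_{j+1}-g_{j+1}^+\ge\phi(a_{j+1})-\phi(a_{j+1}-1)\ge ce^{-Cw/n}.$$

For points to the left of this group, $g_t^+-h_t\le1-g_t\le e^{-cKw/n}$. For points to its right, $g_t^+\le e^{1-cKw/n}$, because $s^+(x_{j+1})<1$ and $w^+\ge w-Cn\ln n\ge w/2$. Thus

$$\sum_t(h_t-g_t^+)\ge ce^{-Cw/n}-6ne^{-cKw/n}.$$

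Since $w/n\ge\ln n$, this is positive for large $K$, contradicting Eq. (4). □

Let $l^*$ be the sum of the maximized log likelihoods of two separate gaussian linear regressions, one on each segment. On $\mathcal G$ we have $l^*=2nL+O(n)$. The next theorem shows that $T$ is the convergence time of the log likelihood, and that $W$ controls it.

**Theorem 2** *Under (A1)–(A3), on the event $\mathcal G$:*

*(i) The time $T$ satisfies*

$$c\sigma^2W/n\le T\le CnW. \tag{11}$$

*(ii) For $k<T$ we have $l^*-l_k\ge nL/2$.*

*(iii) If $T$ is finite, the experts converge to the least squares fits of their own segments, and for $k>T$*

$$0\le l^*-l_k\le\sigma^{(k-T)/10-3}.$$

**Proof.** (i) By Eq. (7), $w_k\le Cnk\sigma^{-2}$, which gives the lower bound.

For the upper bound, consider a run of consecutive unproductive iterations with $1\le k<T-1$. By Lemma 3 the index $j$ never decreases during the run. While $j$ is fixed, $s(x_{j+1})$ lies in $[-DW/n,0]$, and by Lemma 4 it rises by at least one per iteration. The run therefore has length at most $n+DW$. There are at most $40n+1$ maximal runs, and $W\ge w_1\ge n$.

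(ii) For $1\le k<T$, Lemma 1 bounds the density in Eq. (2) by $C/\sigma$ at left points and by $C\sqrt n$ at right points. Thus $l_k\le nL+\frac n2\ln n+Cn\le l^*-nL/2$. The case $k=0$ follows because EM never decreases $l$.

(iii) When no point is misrouted, Lemma 1(a) shows that the E step multiplies each term of $\mathcal E$ by at most $2\sigma^{1/4}\le\sigma^{1/5}$. Then $\mathcal E<1/2$, so again no point is misrouted. Hence $\mathcal E_k\le5n\sigma^{(k-T)/5}$. The gate and the posteriors converge to the true labels, so the experts converge as claimed and $l_k$ increases to $l^*$.

Let $Q$ be the expected complete-data log likelihood with weights $h^{(k-1)}$. We have $l\ge Q$ everywhere, and iterate $k$ maximizes $Q$. Evaluate $Q$ at the limiting experts and the gate $Rv$, where $R=\ln(1/\mathcal E_k)$. This gives

$$l^*-l_k\le C\sigma^{-2}\mathcal E_k+2ne^{-R}+R\,\mathcal E_k\le C\sigma^{-2}\sqrt{\mathcal E_k},$$

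and the stated bound follows. □

### 3.3 The evolution of the steepness

Put $m_j=(x_{j-1}+x_{j+1})/2$. Define the *cells* $J_j=[m_j,m_{j+1})$ for $2\le j\le n-2$, and $J_{n-1}=[m_{n-1},1]$. Each has length of order $1/n$. For $b\in J_j$, the inputs $x_j$ and $x_{j+1}$ are the two nearest to $b$.

**Lemma 5** *Let $1\le k<T$ and $w\ge n^5$. Then $b\in J_j$ for some $j\ge c_0n$. If $b\le x_{n-1}$, then $k+1<T$.*

*Whenever $k+1<T$, the iteration is steep and*

$$\frac{\Lambda_j}{2w^+}\le b^+-b\le\frac{n^2}{w^+},\qquad\Big|\ln\frac{w^+}{w}\Big|\le\frac CA\,n\,(b^+-b). \tag{12}$$

*If, in addition, $b$ is at least $n^3/w$ from both ends of $J_j$, then $u=\psi_{j,j+1}+O(e^{-n/4})$ on $[-1,4]$.*

**Proof.** The bound $\sum g_t\le n+1/4$ excludes $b\ge2$, so $b\le1$. The bound $g_t\ge c_0$ for $t\le2c_0n$ gives $j\ge c_0n$. By Eq. (9), $h$ splits with error $e^{-n}$ at an input nearest to $b$. If $b\le x_{n-1}$, this implies $g_n^+<1/2$, so $k+1<T$.

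Now suppose $k+1<T$. The iteration is steep by Eq. (9). At left points, Eqs. (9) and (10) give

$$\ln\rho_t=-w|x_t-b|+O(n^2).$$

Let $\Delta$ be the distance from $b$ to the nearer end of $J_j$. For $i\in\{j,j+1\}$ and any other left index $t$,

$$|x_t-b|-|x_i-b|\ge\min\{c/n,\,2\Delta\}.$$

The difference is at least $c/n$ if $t\notin\{j-1,\dots,j+2\}$.

Discard the negligible left points, and use Lemma 3 for the right points. Up to $O(e^{-n/4})$, the step $u$ is then an average of lines $\psi_{it}$ with both indices in $\{j-1,\dots,j+2\}\cap[1,n]$. If $\Delta\ge n^3/w$, only $\psi_{j,j+1}$ remains.

By Eq. (9), $u(b)=\Lambda_j+O(\ln n)$, which lies in $[\Lambda_j/2,n^2]$. The identity $u(b)=s^+(b)=w^+(b^+-b)$ proves the first part of Eq. (12). The second follows from $|w^+-w|\le Cn\ln n$ and $\Lambda_j\ge(A/4)\ln n$. □

The experts change little while the threshold stays in one cell. For $c_0n\le j<n$, let $\lambda_t^j$ be the value of $\Lambda_t$ when the experts are fitted to the weights $1\{t\le j\}$. Put

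$$\varepsilon_j=\frac1{n-j}+\frac{\ln n}{n},\qquad\zeta_t=\frac{1-z_t^2}{2}.$$

Note that $\sum_j\varepsilon_j=O(\ln n)$.

**Lemma 6** *Let $c_0n\le j\le n-\ln n$.*

*(a) If $|h_t-1\{t\le j\}|\le e^{-n}$ for all $t\notin\{j,j+1\}$, then the experts fitted to $h$ have $\Lambda_t=\lambda_t^j(1+O(\varepsilon_j))$ at every left point.*

*(b) There are nonrandom numbers $\mu_j\ge L/2$, with $|\mu_j-L|\le Cn/(n-j)$ and $\mu_{j+1}=\mu_j(1+O(\varepsilon_j))$, such that*

$$\lambda_t^j=\mu_j+\zeta_t+O(n^{-0.4}+\varepsilon_j),\qquad t=j,\ j+1.$$

The proof is in the Appendix. Let $\psi_j$ be the line through $(x_j,\lambda_j^j)$ and $(x_{j+1},\lambda_{j+1}^j)$. By Lemma 1 its slope is $O(n\ln n)$, and it is positive on the closure of $J_j$. Define

$$X_j=\ln\frac{\psi_j(m_j)}{\psi_j(m_{j+1})}.$$

**Theorem 3** *Assume (A1)–(A3) and $\mathcal G$, and let $c_0n\le j\le n-\ln n$. Suppose that $1\le k<T$, $w_k\ge n^9$ and $0\le b_k-m_j\le n^2/w_k$. Then there is a first $\bar k>k$ with $b_{\bar k}\ge m_{j+1}$. It satisfies $\bar k<T$ and*

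$$\ln(w_{\bar k}/w_k)=X_j+O(\varepsilon_j). \tag{13}$$

**Proof.** Apply Lemma 5 repeatedly. Since $A$ is large, Eq. (12) keeps $w$ within a factor of two of $w_k$ until the threshold has left the cell. The threshold advances by at least $c/w_k$ per iteration, so $\bar k$ exists, and Lemma 5 gives $\bar k<T$.

While $b\in J_j$, the gate splits at $j$ or $j+1$ with error $e^{-n^2}$. The weights to which it and the experts were fitted therefore satisfy the hypothesis of Lemma 6(a). Write $\lambda=\lambda_j^j$. Each iteration then advances $b$ by at least $c\lambda/w_k$, so $\bar k-k\le Cw_k/(n\lambda)$.

For an affine function $s$, the quantity

$$F(s)=s(x)\,\psi_j'-s'\,\psi_j(x)$$

does not depend on $x$. It is linear in $s$, and $F(\psi_j)=0$. Evaluating at the threshold gives $F(s)=w\psi_j(b)$, which is of order $w_k\lambda$. We show that it is almost conserved.

If $b$ is at least $n^3/w$ from the ends of the cell, Lemmas 5 and 6(a) show that $u-\psi_j$ is $O(\varepsilon_j\lambda)$ at $x_j$ and $x_{j+1}$. Therefore

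$$F(s^+)-F(s)=F(u-\psi_j)=O(n\varepsilon_j\lambda^2).$$

These iterations change $F$ by $O(\varepsilon_jw_k\lambda)$ in total. There are $O(n^3)$ other iterations, and by Eq. (10) each changes $F$ by $O(n^4)$. Since $w_k\ge n^9$, we obtain

$$w_{\bar k}\psi_j(b_{\bar k})=w_k\psi_j(b_k)(1+O(\varepsilon_j)).$$

Finally, $b_k$ and $b_{\bar k}$ are within $O(n^{-7})$ of $m_j$ and $m_{j+1}$ respectively, which gives Eq. (13). □

Call a sequence of consecutive iterations $k_1,\dots,k_2$, with $1\le k_1\le k_2<T$, a *stretch* if $w_k\ge n^9$ throughout. From now on $I$ denotes a possibly empty interval of integers in $[c_0n,n-\ln n]$.

**Corollary 1** *For a stretch, let $I$ consist of the $j\le n-\ln n$ with $b_{k_1}<m_j$ and $m_{j+1}\le b_{k_2}$. Then*

$$\ln(w_{k_2}/w_{k_1})=\sum_{j\in I}X_j+O(\ln n). \tag{14}$$

*Moreover $T$ is finite, and*

$$\ln W\le2L+C\ln n+\max_I\sum_{j\in I}X_j. \tag{15}$$

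**Proof.** By Eq. (12), each cell with $j\in I$ is entered as Theorem 3 requires. The remaining iterations move the threshold by $O(\ln n/n)$ in total, so by Eq. (12) they change $\ln w$ by $O(\ln n)$. This proves Eq. (14).

By Eqs. (7) and (8), a stretch that cannot be extended backwards begins with $w\le n^9+Cn\sigma^{-2}$. This gives Eq. (15). So $W$ is finite, and by Eq. (11) so is $T$. □

## 4 Dependence of the convergence time on the spacing of the inputs

### 4.1 Steepening and flattening designs

For $2\le j\le n-2$ define

$$\kappa_j=\frac{d_{j+1}^2-d_{j-1}^2}{d_j^2}.$$

Fix an integer $M$ and a constant $\kappa_*>0$. Call the design *steepening* if every $M$ consecutive values of $\kappa_j$ have average at least $\kappa_*$. Call it *flattening* if every such average is at most $-\kappa_*$. Reflecting the left inputs about zero exchanges the two classes.

If the gaps repeat a pattern $\alpha_1:\alpha_2:\alpha_3$, the average over a period is

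$$\frac{(\alpha_1^2-\alpha_2^2)(\alpha_2^2-\alpha_3^2)(\alpha_1^2-\alpha_3^2)}{3\alpha_1^2\alpha_2^2\alpha_3^2}.$$

Every fixed pattern with $\alpha_1>\alpha_2>\alpha_3$ is therefore steepening, however close to uniform it is. It remains so, with slightly different constants, if each interior left input is moved by at most a small enough fixed fraction of the spacing. For 3:2:1 the average is $10/9$.

### 4.2 The main theorem

**Theorem 4** *Assume (A1)–(A3), with $A$ sufficiently large in terms of $D$, $M$, $\kappa_*$ and the initial lines. With probability tending to one as $n\to\infty$, exact EM converges as described in Theorem 2, and the following hold.*

*(i) If the design is steepening, then*

$$\ln T=\frac{1+o(1)}{8L^2}\sum_{j:\,x_j>b_0}\kappa_j=\Theta(n/L^2). \tag{16}$$

*(ii) If the design is flattening, or the left inputs are equally spaced, then $T\le n^C\sigma^{-2}$.*

**Proof.** Convergence on $\mathcal G$ follows from Corollary 1.

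*Equal spacing.* Here $m_j=x_j$, and Lemma 6(a) gives

$$X_j=\ln\lambda_j^j-\ln\lambda_{j+1}^{j+1}+O(\varepsilon_j).$$

Since $1\le\lambda_j^j\le Cn$, every sum $\sum_IX_j$ telescopes to $O(\ln n)$. Eqs. (11) and (15) give (ii).

*The mean increment.* For a general design, the line through $(x_j,\zeta_j)$ and $(x_{j+1},\zeta_{j+1})$ takes at $m_j$ and $m_{j+1}$ the values

$$\zeta_j^{\rm in}=\frac{\zeta_j+\zeta_{j+1}}2-\frac{d_{j-1}}{2d_j}(\zeta_{j+1}-\zeta_j),\qquad\zeta_j^{\rm out}=\frac{\zeta_j+\zeta_{j+1}}2+\frac{d_{j+1}}{2d_j}(\zeta_{j+1}-\zeta_j).$$

We compute probabilities without conditioning on $\mathcal G$. The $\zeta_t$ are independent, with mean zero and variance $1/2$. Hence both values have mean zero, and

$$\operatorname{Var}\zeta_j^{\rm in}=\frac14+\frac{d_{j-1}^2}{4d_j^2},\qquad\operatorname{Var}\zeta_j^{\rm out}=\frac14+\frac{d_{j+1}^2}{4d_j^2}.$$

If $z_j^2,z_{j+1}^2\le4\ln n$, both are at most $\mu_j/2$ in absolute value, and we set

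$$Y_j=\ln(1+\zeta_j^{\rm in}/\mu_j)-\ln(1+\zeta_j^{\rm out}/\mu_j).$$

Otherwise we set $Y_j=0$.

Expand the logarithms to second order. The remainder has expectation $O(\mu_j^{-3})$. The truncation changes the first two moments by $O(n^{-2}\ln^2n)$, which is $o(1/\mu_j)$ because $\mu_j\le Cn$. Thus, uniformly in $j$,

$$\mathbb E\,Y_j=\frac{\kappa_j+o(1)}{8\mu_j^2}. \tag{17}$$

On $\mathcal G$, Lemma 6(b) gives $X_j=Y_j+O(n^{-0.4}/\mu_j+\varepsilon_j)$. If $\mu_j\le n^{0.35}$, then $n^{-0.4}/\mu_j=o(\mu_j^{-2})$. Otherwise $n-j\le Cn^{0.65}$, and $n^{-0.4}/\mu_j\le n^{-0.75}=O(\varepsilon_j)$. In both cases

$$X_j=Y_j+o(\mu_j^{-2})+O(\varepsilon_j). \tag{18}$$

*Concentration.* We have $|Y_j|\le C(1+z_j^2+z_{j+1}^2)/\mu_j$, and $\min_j\mu_j\to\infty$. The inequality $e^y\le1+y+y^2e^{|y|}$ therefore gives

$$\mathbb E\,e^{\theta(Y_j-\mathbb EY_j)}\le e^{C\theta^2/\mu_j^2},\qquad|\theta|\le2.$$

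The $Y_j$ with $j$ of one parity are independent. Put $V_I=\sum_I\mu_j^{-2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\exp\Big(\theta\sum_I(Y_j-\mathbb EY_j)\Big)\le e^{C\theta^2V_I},\qquad|\theta|\le1.$$

Let $\theta\in(0,1]$. Markov's inequality and a union bound show that, with probability at least $1-2/n$, every interval satisfies $|\sum_I(Y_j-\mathbb EY_j)|\le C\theta V_I+3\theta^{-1}\ln n$. Combining this with Eqs. (17) and (18), we have with probability tending to one

$$\Big|\sum_IX_j-\sum_I\frac{\kappa_j}{8\mu_j^2}\Big|\le(C\theta+o(1))V_I+\frac{C\ln n}{\theta}\quad\text{for all }I. \tag{19}$$

*Flattening designs.* Cut $I$ into blocks of $M$ indices and a remainder of fewer than $M$. Since $\mu_{j+1}=\mu_j(1+O(\varepsilon_j))$, treating $\mu_j$ as constant on each block costs $O(\ln n/L^2)$ in total. Hence $\sum_I\kappa_j\mu_j^{-2}\le-\kappa_*V_I+C$.

Use Eq. (19) with a constant $\theta$ such that $C\theta<\kappa_*/16$. This gives $\sum_IX_j\le C\ln n$ for all $I$, and Eqs. (11) and (15) give (ii).

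*Steepening designs.* The same argument gives $\sum_IX_j\ge-C\ln n$ for all $I$. By Eqs. (8) and (14), along any stretch beginning at $k=1$ we have

$$w_k\ge\sigma^{-2}n^{-C}\ge2n^9,$$

since $A$ is large. If $k+1<T$, the next step changes $w$ by at most $Cn\ln n$, so the stretch continues. Thus $1,\dots,T-1$ is a single stretch. By Lemma 5, $b_{T-1}>x_{n-1}$, so the threshold crosses every cell from $b_0+O(1/n)$ up to index $n-\ln n$.

By Lemma 6(b), $\mu_j=(1+o(1))L$ when $n-j\ge n/\sqrt L$, and $\mu_j^{-2}\le4L^{-2}$ always. Hence $\sum_j|\mu_j^{-2}-L^{-2}|=o(n/L^2)$ and $V_I\le4n/L^2$. Now use Eq. (19) with $\theta=1/\ln n$. Since $n/L^2\ge\sqrt n$, we obtain, uniformly in $I$,

$$\sum_IX_j=\frac1{8L^2}\sum_I\kappa_j+o(n/L^2).$$

Every sum of consecutive $\kappa_j$ is at least $-C$, and $\ln w_1=O(L)=o(n/L^2)$. Eq. (14) therefore gives

$$\ln W=\frac1{8L^2}\sum_{j:\,x_j>b_0}\kappa_j+o(n/L^2).$$

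The sum is of order $n$, and $\ln T=\ln W+O(L)$ by Eq. (11). This proves Eq. (16). □

For example, take $\sigma=n^{-A}$ and the initial lines given after (A3). For the pattern 3:2:1,

$$\ln T=(1+o(1))\frac{5n}{144A^2\ln^2n}.$$

For the pattern 1:2:3, with the same model and initial parameters, $T\le n^{2A+C}$.

**Corollary 2** *In case (i) of Theorem 4, with probability tending to one, every $r\in(0,1)$ for which Eq. (1) holds at all iterations satisfies $1-r\le\exp(-cn/L^2)$. Nevertheless $\limsup_k(l^*-l_k)^{1/k}\le\sigma^{1/10}$.*

**Proof.** We have $l^*-l_0\le Cn\sigma^{-2}$ and $l^*-l_{T-1}\ge nL/2$. Eq. (1) then gives $1-r\le\ln(1/r)\le3L/(T-1)$, and Eq. (16) applies. The second statement follows from Theorem 2(iii). □

The delay does not come from small steps: by Eq. (12), each iteration with $1\le k<T-1$ changes the gate at its current threshold by at least $L/8$. Nor does it come from uninformative experts: by Lemma 1(a), from iteration 1 onward their likelihood ratio classifies every point correctly. Indeed, if the gate were reset to zero at any iteration $k\ge1$, the E step would give $\mathcal E\le10n\sigma^{1/4}<1/2$, and the next gate would route every point correctly.

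## 5 Concluding remarks

A fast local rate for EM does not imply a polynomial running time, even for two well-separated linear experts and a large sample from the model. In our example the time is determined by the steepness that the gate accumulates. The logarithm of the steepness behaves as a random walk, and Eq. (17) gives its drift in terms of the spacing of the inputs.

The result has several restrictions. It concerns the exact M step, and does not cover the single Newton step or the acceleration methods of Jordan and Xu. The noise is small, and the small initial variance is what makes the first gate steep. As in their first simulation the two segments are disjoint, so the limiting fit has an infinitely steep gate. The example is thus consistent with their local theorem, and limits only a global version of Eq. (1) for exact EM. The bounds are asymptotic, and we make no claim about moderate $n$.

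Two kinds of design remain open. Independent uniform inputs have unbounded gap ratios and fall outside (A1). For unequally spaced designs whose $\kappa_j$ average to zero, Corollary 1 proves convergence, but we have not determined the order of $T$.

## Appendix

We use two facts about any set of at least $cn$ consecutive points in one segment.

**(F1)** Every affine $\psi$ satisfies $\sup_{[-1,4]}\psi^2\le(C/n)\sum\psi(x_t)^2$, where the sum is over the set. This follows from (A1).

**(F2)** The least squares line for the set is within $C\sigma n^{-0.45}$ of the true line on $[-1,4]$, and its mean squared residual is $\sigma^2(1+O(n^{-0.45}))$. This follows from the normal equations, (F1), and the definition of $\mathcal G$.

Note also that $|f_1^*-f_2^*|\ge1.4$ on $[-1,1]$ and $|f_1^*-f_2^*|\ge0.4$ on $[2,4]$. We write $S_1,S_2$ for the weighted residual sums of squares of the two experts.

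**Proof of Lemma 1.** Both experts have total weight of order $n$.

(a) Comparison with $f_1^*$ gives $S_1\le Cn\sigma^2$. Applying (F1) and (F2) to the points $t\le c_0n$ gives $|f_1-f_1^*|\le C\sigma$ on $[-1,4]$ and $S_1\ge cn\sigma^2$. Thus $c\sigma\le\sigma_1\le C\sigma$.

For expert 2, (F2) on the right segment gives $\sigma_2\ge c\sigma$. Then (F1) gives $|f_2-f_2^*|\le C\sigma_2$. Since the outputs are bounded, $\sigma_2\le C$. All residuals are therefore bounded, and $|\Lambda_t|\le C\sigma^{-2}$.

At a right point, the first two terms of Eq. (3) sum to at most $L+C\ln n$, while the subtracted term is at least $c\sigma^{-2}$.

At a left point, the subtracted term is at most $C\ln n$. If $\sigma_2\ge\sqrt\sigma$, the first term is at least $L/2-C$. Otherwise the first term is at least $-C$ and the second is at least $c/\sigma$. In both cases $\Lambda_t\ge L/4$.

(b) If $|f_2-f_2^*|\le0.3$ on $[-1,1]$, every left residual of expert 2 is at least one in absolute value. If not, (F1) shows that the right points contribute at least $cn$ to $S_2$. In either case

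$$S_2\ge c\sum_{t\le n}(1-h_t). \tag{20}$$

When $\mathcal E(h)\ge1/2$ the sum is at least $1/11$. So $\sigma_2^2\ge c/n$, and $\Lambda_t\le Cn$ at left points.

The residual of expert 2 changes by $O(1/n)$ between adjacent left points, so the second term of Eq. (3) changes by $O(1)$. The third term is $O(\ln n)$. This proves Eq. (9). □

**Proof of Lemma 6.** Put $p=n-j$.

(a) Compare the fit to $h$ with the fit to $1\{t\le j\}$. Both weight vectors are admissible. Apart from differences of size $e^{-n}$, they differ only at two left points. In either fit the left residuals are $O(\sigma\sqrt{\ln n})$ for expert 1 and $O(1)$ for expert 2.

The normal matrices have eigenvalues of order $n$. Hence $f_1$ changes by $O(\sigma\sqrt{\ln n}/n)$ and $f_2$ by $O(1/n)$. Inserting each minimizer into the other objective shows that $S_1$ changes by $O(\sigma^2\ln n)$ and $S_2$ by $O(1)$. The total weights change by $O(1)$. By Eq. (20), $\sigma_2^2\ge cp/n$. Thus $\sigma_1^2$ changes by a factor $1+O(\ln n/n)$, and $\sigma_2^2$ by a factor $1+O(1/p)$.

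Let $B$ be the second term of Eq. (3) at a left point, for the fit to $1\{t\le j\}$. The three terms of Eq. (3) change by $O(\varepsilon_j)$, $O((B+1)/p)$ and $O(\ln^2n/n)$ respectively. Since $\lambda_t^j\ge B+L-C\ln n\ge B+L/2$, the relative change is $O(\varepsilon_j)$.

(b) Let $\bar f_j$ be the least squares line for the noiseless points $(x_t,f^*(x_t))$ with $t>j$, and let $\tau_j^2$ be its mean squared residual. The argument for Eq. (20), together with comparison with $f_2^*$, gives $cp/n\le\tau_j^2\le Cp/n$. Define

$$\mu_j=L+\ln\tau_j+\frac{(f_1^*(x_j)-\bar f_j(x_j))^2}{2\tau_j^2}-\frac12.$$

Then $\mu_j\ge L/2$ and $|\mu_j-L|\le Cn/p$. Evaluating the quadratic term at $x_{j+1}$ in place of $x_j$ changes it by $O(1/p)$. The estimates for expert 2 in part (a) apply equally to noiseless data, so $\mu_{j+1}=\mu_j(1+O(\varepsilon_j))$.

Restoring the noise changes the residuals of expert 2, and their root mean square, by $O(\sigma\sqrt{\ln n})$. The effect on Eq. (3) is $O(n^{3/2}\sigma\sqrt{\ln n})=O(1/n)$. For expert 1, (F2) gives

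$$-\ln\sigma_1-\frac{(y_t-f_1(x_t))^2}{2\sigma_1^2}=L-\frac{z_t^2}2+O(n^{-0.4}).$$

Adding the contributions of the two experts gives the formula for $\lambda_t^j$. □
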